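# Comprehension in Optimality Theory: The Generative Power of Ranked and Weighted Local Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

An Optimality Theoretic grammar pairs each input with its best structural description. Tesar (1995) showed that this description can be computed in linear time when the position structures are regular and the constraints are local. This paper treats the opposite direction, from a surface form back to an input, for the same class of grammars.

The surface languages of these grammars are exactly the recursively enumerable sets of nonempty strings. Two ranked constraints suffice, if the position grammar, the constraints and some additional input segments are chosen to suit the language. In particular, there is a fixed grammar with linear-time production and undecidable comprehension.

If the constraints are given nonnegative rational weights instead of ranks, the surface languages are exactly the Petri net languages of nonempty strings. Comprehension is then decidable, and it is Ackermann-complete when the grammar is part of the problem instance.

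If the marks assessed to an unparsed segment do not depend on its context, each fixed grammar has polynomial-time comprehension, whether it is ranked or weighted. With context-free position structures, this last case is in NP and can be NP-complete.

## Chapter 1. Introduction

Optimality Theory (Prince and Smolensky 1993) defines grammaticality by a competition among the structural descriptions of an input. There are infinitely many competitors, but Ellison (1994) and Tesar (1995) showed that dynamic programming finds the winner efficiently. This settles the task of a speaker, who knows the input.

A hearer has only the surface form, and must find an input for which that form wins. Tesar (1995, §5.1.2) left the computability of this direction open. Behind it lies a basic question about the theory: which sets of surface forms can its grammars generate? This paper answers both questions for Tesar's regular grammars. The answers turn on strict domination, the principle that separates Optimality Theory from Harmonic Grammar (Legendre, Miyata and Smolensky 1990).

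### 1.1 Grammars with Local Constraints

Definitions (1)–(4) restate the framework of Tesar (1995, §§2.5, 4.5.1). As in his recurrences, each non-terminal is identified with the type of position just generated.

**(1) Def.** A *position grammar* has a finite set Q of *types*, made up of a start symbol S and the position types. It has *productions* q → p with p ≠ S, and a nonempty set of *final* types. Every type is reachable from S. A *position structure* is the sequence of position types along a path from S to a final type.

**(2) Def.** Let Σ be a finite alphabet of segments. An *input* is a member of Σ⁺. A *unit* is an unparsed segment ⟨a⟩, a filled position p/a, or an unfilled position p/□. A *description* of x is a string of units whose segments spell x and whose positions form a position structure. In a *partial description*, the last type need not be final. GEN may exclude particular filled units, but it excludes no unparsed or unfilled unit.

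**(3) Def.** A *local constraint* C assesses a nonnegative integer number of marks C(q,u) to a unit u. Here q is the type of the last position before u, or S if there is none. C(π) is the total over the units of π. The constraint is *categorical* if it assesses at most one mark per unit. Underparsing is *plain* if, for every constraint C, the number C(q,⟨a⟩) does not depend on q.

**(4) Def.** A *grammar* consists of GEN and a sequence of strata of local constraints. Marks are added within each stratum. The resulting vectors are compared lexicographically, and the descriptions of x with the least vector are *optimal*. The grammar is *ranked* if every stratum has one constraint, and *weighted* if there is only one stratum. Every grammar must *ban overparsing cycles*: when a stretch of two or more unfilled units begins and ends with the same type, removing all but its first unit gives a strictly better partial description.

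Sums and nonnegative integer multiples of local constraints are local. Hence every grammar is equivalent to a ranked one, and the weighted grammars are the Harmonic Grammars with nonnegative rational weights.

Let V_u(q) be the least mark vector of a partial description of u whose last type is q. The family V_u is a *column* of the Dynamic Programming Table. Tesar (1995, (29)–(31), §2.5.4) shows that V_{ua} can be computed from V_u and a, and hence that an optimal description can be found in linear time.

**(5) Def.** The *surface form* of a description is obtained by omitting each ⟨a⟩, pronouncing p/a as a, and pronouncing p/□ as a default segment determined by p. A *lexicon* Λ is a regular set of inputs. L(G,Λ) is the set of nonempty surface forms of optimal descriptions of inputs in Λ. The *surface language* of G is L(G) = L(G,Σ⁺).

### 1.2 The Comprehension Problem

**(6) The comprehension problem:** given a nonempty string y and a finite automaton for Λ, decide whether y ∈ L(G,Λ), and if so produce an input and an optimal description that show it.

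Table 1 lists the results. The upper bounds hold for all regular lexicons, and the lower bounds hold already for Λ = Σ⁺.

**Table 1. Summary of Results**

| Grammars | Surface languages | Comprehension |
|---|---|---|
| Ranked | Exactly the recursively enumerable languages (16) | Undecidable for a fixed grammar with two constraints (17) |
| Weighted | Exactly the Petri net languages (23) | Decidable; Ackermann-complete when the grammar varies (24) |
| Plain underparsing | | Polynomial for each fixed grammar (26) |
| Plain underparsing, context-free structures | | In NP for each fixed grammar; NP-complete for one (27) |

These results concern the formal framework. A fixed set of constraints has only finitely many rankings, so a characterization of this kind must let the constraints vary with the language. The grammars constructed below also use input segments that never surface. They are not proposed as analyses of human languages.

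### 1.3 Overview

Chapter 2 treats ranked constraints, Chapter 3 weighted constraints, and Chapter 4 plain underparsing. Chapter 5 draws consequences for typology and discusses earlier work. Chapter 6 concludes.

## Chapter 2. Comprehension: Ranked Constraints

### 2.1 The Main Idea: Competitors as Counters

Consider inputs made of the segments U and D. One candidate has a single position w, after which each unparsed segment costs one mark. A rival has two unfilled positions, p and p′. After p, an unparsed U costs two marks and an unparsed D costs none. After p′, each costs one. The positions themselves cost nothing.

**Table 2. Part of the Dynamic Programming Table for /UDDU/**

| | start | U | D | D | U |
|---|---|---|---|---|---|
| w | 0 | 1 | 2 | 3 | 4 |
| p | 0 | 2 | 2 | 2 | 4 |
| p′ | 0 | 1 | 2 | 2 | 3 |

Row p minus row w is a counter, raised by U and lowered by D. The rival may place p′ wherever it likes. It therefore wins outright exactly when the counter is negative somewhere, as happens here after UDD. A competitor can thus verify that a counter stays nonnegative.

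To verify that the counter is zero at selected points, add a rival that counts in the opposite direction and may stop counting only at those points. It recognizes such a point by parsing a cue segment. However, GEN always allows it to use an unfilled position instead. No fixed price prevents this, because a large enough count repays the price. A dominating constraint does prevent it. Strict domination thereby supplies a test for zero.

### 2.2 Counter Automata

**(7) Def.** A *counter automaton* M has finitely many states, including a start state s₀ and some final states, and finitely many counters holding nonnegative integers. Each edge carries one operation: *inc i*, *dec i*, *zero i*, *print σ*, or *skip*. A dec i edge requires counter i to be positive, and a zero i edge requires it to be 0. A run is *accepting* if it goes from s₀ to a final state, with all counters 0 at both ends. L(M) is the set of strings printed by accepting runs. M is *test-free* if it has no zero edges.

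The languages of test-free automata are called *Petri net languages*. They are the languages of labelled Petri nets with silent transitions and acceptance by final marking (see Greibach 1978).

**(8) Known results.**

(a) Counter automata generate exactly the recursively enumerable languages, and their emptiness problem is undecidable (Minsky 1967).

(b) Emptiness for test-free automata is the complement of the reachability problem for vector addition systems with states. That problem is decidable (Mayr 1984), solvable in Ackermannian time (Leroux and Schmitz 2019), and Ackermann-hard (Czerwiński and Orlikowski 2021; Leroux 2021).

**(9) Lemma** A counter automaton can be converted in polynomial time into one that generates the same nonempty strings and has the following *normal form*. The conversion preserves test-freeness.

(a) No edge enters s₀, s₀ is not final, and every edge leaving s₀ is a print edge.

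(b) No edge is a loop. The target of a zero edge is not final, and its only outgoing edge is a skip.

(c) Each state has a parity, 0 or 1. The parity of s₀ is 0, and exactly the print edges change parity.

**Proof**

For (a), let a new start state print a guess at the first symbol. Then simulate the old automaton, replacing its first print by a skip that is available only if the guess was right. Accept only after that skip.

For (b), divide each edge in two at a new non-final state, with the old operation first and a skip second.

For (c), record in the state the parity of the number of symbols printed. ∎

For the rest of the construction, fix M in normal form and a *fallback string* z = z₁…z_K with K ≥ 3. Let Δ be an alphabet containing the symbols of z and all symbols printed by M.

### 2.3 Runs as Inputs

The segment alphabet Σ consists of Δ together with one new segment for each edge of M. The *cue* σ(e) of an edge e is its printed symbol if e is a print edge, z₂ if e is a zero edge, and z₃ otherwise. The *spelling* of an edge sequence e₁…eₙ is

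σ(e₁) e₁ σ(e₂) e₂ … σ(eₙ) eₙ.

An input is *valid* if it spells an accepting run.

Table 3 defines integer-valued functions on Σ\*, called *registers*. The value of a register on a string is its initial value plus the effects of the segments in the string.

**Table 3. The Registers**

| Register | Initial value | +1 for | −1 for |
|---|---|---|---|
| ready | 1 | every edge | every member of Δ |
| cue_σ, for σ ∈ Δ | 0 | σ | edges with cue σ |
| at_s, for each state s | 1 if s = s₀, otherwise 0 | edges entering s | edges leaving s |
| c_i, for each counter i | 0 | inc i edges | dec i edges |

**(10) Def.** A *condition* γ consists of a function φ_γ and a rule selecting the *checked prefixes* of an input x. The input satisfies γ if φ_γ(u) ≥ 0 for every checked prefix u. The following conditions are used.

- **(P)** For each register R, φ_γ = R. All prefixes are checked, including the empty one.
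- **(E)** For each R among the cue_σ, the c_i, and the at_s with s neither s₀ nor final, φ_γ = −R. Only x itself is checked.
- **(Z)** For each counter i that has a zero edge, φ_γ = −c_i. A prefix u is checked if x = u z₂ t z₃ v for some string v and some possibly empty string t of zero i edges.

In every case φ_γ(ε) is 0 or 1, and a segment a changes φ_γ by a fixed amount δ_γ(a) ∈ {−1, 0, 1}.

**(11) Lemma** An input satisfies all the conditions if and only if it is valid.

**Proof**

Suppose that x satisfies them. The register ready and the cue registers always sum to 1. By (P), after any prefix exactly one of them is 1 and the others are 0. If ready is 1, the next segment must belong to Δ. If cue_σ is 1, the next segment must be an edge with cue σ. By (E), all cue registers end at 0. Thus x spells an edge sequence e₁…eₙ, with n ≥ 1.

The registers at_s also sum to 1. Since no edge is a loop, (P) permits an edge only when the register of its source is 1. Hence e₁…eₙ is a path from s₀. It cannot end at s₀, so by (E) it ends in a final state.

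The conditions (P) and (E) on c_i show that every decrement is legal and that every counter ends at 0. By (9b), each occurrence of a zero i edge e is followed by a skip, and so lies in a substring z₂ e z₃. Conditions (Z) and (P) force c_i = 0 there. The path is therefore an accepting run.

Conversely, a valid input satisfies (P) and (E) directly. In it, edges alternate with members of Δ. Hence the string t in (Z) must be a single zero i edge, and c_i = 0 at the checked prefix. ∎

### 2.4 The Grammar

**(12) Def.** The system G(M,z) has the following GEN and constraints.

*GEN.* There are position types w₀ and w₁, both final, with productions

S → w₁, w₁ → w₀, w₀ → w₁.

For each condition γ there is a chain

S → γ₁ → γ₂ → … → γ_K,

in which only γ_K is final. S is not final. The default segment of γ_j is z_j, and that of w₀ and w₁ is z₁. No unit is excluded. A description is a *copy* if it uses the w positions, and a *γ-challenger* if it uses the chain of γ.

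*BAN.* This constraint assesses one mark to every unit except the following.

- For b = 0, 1: the units w_b/σ with σ ∈ Δ; and, after w_b, the units ⟨σ⟩ with σ ∈ Δ and the units ⟨e⟩ where the target of e has parity b.
- For γ of kind (P) or (E): the units γ_j/□, and every unparsed segment after any γ_j.
- For γ of kind (Z), belonging to counter i: the units γ₂/z₂ and γ₃/z₃; the units γ_j/□ with j ≠ 2, 3; unparsed zero i edges after γ₂; and every unparsed segment after γ_j with j ≠ 2.

A description without BAN marks is *clean*. In particular, a clean description begins with a position.

*COUNT.* The *host* of a segment is the type of the position it fills. If the segment is unparsed, its host is the last type before it. Define *rates* as follows:

- ρ(S,a) = 1;
- ρ(γ₁,a) = δ_γ(a) for every γ;
- ρ(γ_j,a) = δ_γ(a) for all j, if γ is of kind (E);
- ρ(q,a) = 0 in all other cases.

A unit containing a segment a with host q receives 2 + 2ρ(q,a) marks. A unit containing the position γ₁ receives 2φ_γ(ε) + 1 marks in addition to any for its segment. There are no other COUNT marks.

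Both constraints are local. The *excess* of a description π of x is COUNT(π) − 2|x|. Comparing descriptions of x on COUNT amounts to comparing their excesses.

An overparsing cycle can involve only w₀ and w₁. Removing it eliminates some BAN marks and changes the marks of no remaining unit. Every hierarchy used below contains BAN, and so bans overparsing cycles.

### 2.5 Formal Analysis

**(13) Lemma** Let x be an input.

(a) Every clean γ-challenger has surface form z. The excesses of the clean γ-challengers are exactly the numbers 2φ_γ(u) + 1, where u ranges over the checked prefixes of x.

(b) Every copy has excess at least 0, and a clean copy has excess 0.

(c) If x is valid, it has exactly one clean copy. Its surface form is the string printed by the run that x spells.

**Proof**

(a) In a clean challenger, γ_j is pronounced z_j, whether it is filled or not. The challenger begins with γ₁/□, which contributes 2φ_γ(ε) + 1 to the excess.

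For kind (P), γ₁ may host any prefix u, and all later rates are 0. For kind (E), every segment a of x has rate δ_γ(a). For kind (Z), the prefix u hosted by γ₁ must be followed by a parsed z₂, some unparsed zero i edges, and a parsed z₃. The rest of the input is unrestricted, and all rates after u are 0. These are exactly the checked prefixes. In each case the segments contribute 2(φ_γ(u) − φ_γ(ε)) to the excess.

(b) In a copy, the only nonzero rates belong to segments hosted by S. Those rates are positive, and a clean copy has no such segments.

(c) Let x spell e₁…eₙ. A clean copy has no unfilled positions and parses no edges. It must parse σ(e₁) into w₁. By (9), e₁ is a print edge whose target has parity 1, so ⟨e₁⟩ then incurs no BAN mark.

Each later e_j must be hosted by the w position that matches the parity of its target. The only segment between e_{j−1} and e_j is σ(e_j), and the host changes exactly if that segment is parsed. Hence σ(e_j) must be parsed exactly when e_j is a print edge. These choices determine one description. It is clean and has the stated surface form. ∎

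Say that a hierarchy *simulates* M if both of the following hold:

- each valid input has its clean copy as its only optimal description;
- every optimal description of an invalid input is a clean challenger.

Each input then has exactly one surface form. Since invalid inputs exist, the surface language is L(M) ∪ {z}.

**(14) Lemma** The ranking BAN ≫ COUNT simulates M.

**Proof**

Every input has a clean challenger of kind (P), so all optimal descriptions are clean.

If x is valid, (11) and (13a) give every clean challenger an excess of at least 1. The clean copy has excess 0, and wins.

If x is invalid, some φ_γ(u) is at most −1 at a checked prefix. The corresponding clean challenger has negative excess, and beats every copy. ∎

**(15) Lemma** Over the same GEN, there is a ranking of categorical constraints that simulates M.

**Proof**

Let n_γ(a) be 1 if δ_γ(a) = −1, and 0 otherwise. Introduce one constraint COUNT_γ for each condition γ. To a unit containing a segment a with host q, it assesses n_γ(a) + ρ(q,a) marks if q is one of γ₁, …, γ_K, and n_γ(a) marks otherwise. It assesses φ_γ(ε) marks to γ₁/□, and none to other unfilled units. All these numbers are 0 or 1.

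Let TIE assess one mark to each unit containing the first position of a chain. Rank BAN first, the constraints COUNT_γ next in any order, and TIE last.

Optimal descriptions are clean, as before. Compare a clean copy with a clean γ-challenger whose checked prefix is u. They agree on COUNT_{γ′} for all γ′ ≠ γ. On COUNT_γ, the challenger's total minus the copy's total is φ_γ(u). Only the challenger violates TIE. The challenger is therefore better if φ_γ(u) < 0, and worse otherwise. The claim follows from (11) and (13c). ∎

**(16) Theorem** A set L of nonempty strings over a finite alphabet is the surface language of a ranked grammar if and only if L is recursively enumerable. The grammar may be chosen to have at most two constraints. Alternatively, it may be chosen to have only categorical constraints. In either case, if L contains a string of length at least 3, every input can be given exactly one surface form.

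**Proof**

Every surface language is recursively enumerable. List all pairs of an input and a description, and test each for optimality against the Dynamic Programming Table.

Conversely, suppose that L is recursively enumerable and contains a string z of length at least 3. Take M in normal form with L(M) = L, and use z as the fallback string. The grammars of (14) and (15) have surface language L ∪ {z} = L.

If L contains no such string, it is finite. For nonempty L, use one chain of positions for each member of L, with default segments spelling that member. Use a single constraint, which marks each filled position. The optimal descriptions are then those with no filled positions, and their surface forms make up L. For empty L, let S be the only type. ∎

**(17) Corollary** There is a fixed ranked grammar with two local constraints for which production takes linear time and comprehension is undecidable, even with Λ = Σ⁺. For this grammar, no computable function of |y| bounds the length of the shortest input that surfaces as y, for y in the surface language.

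**Proof**

Apply (16) to an undecidable recursively enumerable set. A computable bound would allow membership to be decided by parsing finitely many inputs. ∎

## Chapter 3. Comprehension: Weighted Constraints

### 3.1 The Main Idea: Certifying Optimality Without Tests

With one stratum, the entries of the Dynamic Programming Table are integers. Computing them exactly requires taking minima, which would ordinarily call for zero tests. To certify that a description is optimal, however, it is enough to give lower bounds on the entries.

Because any position may be left unfilled, the entry for p exceeds the entry for q by at most a constant whenever q → p. Each difference needed by the certificate can therefore be kept in a nonnegative counter. Every check then asks only whether a counter is large enough, and a test-free automaton can do that.

### 3.2 Formal Analysis

Fix a weighted grammar G. Let C be the sum of its constraints, and let B be the largest number of marks that C assesses to a unit. Write

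un(q,a) = C(q,⟨a⟩), pa(q,p,a) = C(q,p/a), ov(q,p) = C(q,p/□).

Every V_u(q) is finite, since q can be reached by unfilled positions with all of u left unparsed.

**(18) Lemma** For all u, a and q,

−B ≤ V_{ua}(q) − V_u(q) ≤ un(q,a).

**Proof**

The upper bound follows by appending ⟨a⟩.

For the lower bound, take a best partial description of ua with last type q. If the last input segment is unparsed, remove its unit. If it fills a position p, replace that unit by p/□. The result is a partial description of u with the same positions. The marks of all other units are unchanged, so V_u(q) ≤ V_{ua}(q) + B. ∎

**(19) Def.** A *floor* for x = a₁…aₙ is a sequence v₀, …, vₙ of integer vectors indexed by Q. It has v₀ = V_ε, and it satisfies the following for 1 ≤ t ≤ n:

(a) −B ≤ v_t(q) − v_{t−1}(q) ≤ un(q,a_t), for every q;

(b) v_t(p) ≤ v_{t−1}(q) + pa(q,p,a_t), whenever q → p and GEN allows p/a_t;

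(c) v_t(p) ≤ v_t(q) + ov(q,p), whenever q → p.

**(20) Lemma** A description π of x is optimal if and only if x has a floor with vₙ(q) ≥ C(π) for every final q.

**Proof**

The columns of the table form a floor. Condition (a) is (18), and conditions (b) and (c) follow by appending one unit to a best partial description. If π is optimal, this floor has the required property.

Conversely, take any floor. Every partial description of a₁…a_t with last type q has at least v_t(q) marks. For t = 0 this holds by the choice of v₀. For t > 0 it follows by induction on the number of units, using (a), (b) or (c) according as the last unit is unparsed, filled or unfilled. Under the stated property, every description of x therefore has at least C(π) marks. ∎

**(21) Lemma** From a weighted grammar G and an automaton for Λ, one can construct in exponential time a test-free automaton that generates L(G,Λ).

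**Proof**

The automaton guesses a description π one unit at a time, together with a floor for its input. Its finite control holds the last type of π and a state of the automaton for Λ. It also records whether anything has been printed.

Let v be the current vector of the floor. For each production q → p there is a counter holding

h_{qp} = v(q) + ov(q,p) − v(p).

For each final q there are two counters, m_q⁺ and m_q⁻. Their difference m_q⁺ − m_q⁻ is v(q) minus the marks assessed to π so far. The automaton first loads the counters according to v = V_ε, with m_q⁻ = 0. These initial values are nonnegative constants.

For each unit, the automaton checks that GEN allows it after the current type. It adds the marks of the unit to every m_q⁻, and prints its pronunciation, if any. If the unit contains a segment a, the automaton advances the lexicon state and then does the following.

1. It guesses an integer vector η with −B ≤ η(q) ≤ un(q,a) for all q. The next vector of the floor will be v + η. There are finitely many choices, and they are exactly those allowed by (19a).
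2. It checks (19b). For a production q → p, that inequality is equivalent to

   h_{qp} ≥ η(p) + ov(q,p) − pa(q,p,a).

   The right side is known to the finite control. If it is positive, the automaton subtracts it from h_{qp} and adds it back. This blocks exactly when the inequality fails.
3. It adds η(q) − η(p) to each h_{qp}, by increments alone or by decrements alone. This blocks exactly when v + η violates (19c).
4. For each final q, it adds η(q) to m_q⁺ if η(q) > 0, and adds −η(q) to m_q⁻ otherwise.

The automaton may enter a closing phase whenever the current type is final, the lexicon state is accepting, and something has been printed. In that phase it may repeatedly decrement any h_{qp}, decrement any m_q⁺, or decrement m_q⁺ and m_q⁻ together. It accepts between such moves.

All counters can be brought to 0 exactly when m_q⁺ ≥ m_q⁻ for every final q. By (20), the descriptions guessed in accepting runs are therefore exactly the optimal descriptions of inputs in Λ that have a nonempty surface form.

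No zero edge is used. The number of choices for η, and the constants added to the counters, are at most exponential in the size of G. ∎

The converse uses the system of Chapter 2, with its two constraints pooled in one stratum.

**(22) Lemma** If M is test-free and in normal form, the single stratum {BAN, COUNT} of G(M,z) simulates M.

**Proof**

Let the *score* of a description be its excess plus its number of BAN marks. The optimal descriptions are those of least score. There are no conditions of kind (Z).

Take a γ-challenger that is not clean. Replace each filled unit γ_j/a by the two units γ_j/□ ⟨a⟩. This preserves all hosts, and hence the excess. Next move γ₁/□ to the front. Segments formerly hosted by S are now hosted by γ₁, so their rates do not increase. The result is a clean challenger of strictly smaller score.

If x is valid, every challenger therefore has score at least 1, by (11) and (13a). So does every copy that is not clean, by (13b). The clean copy has score 0, and is the only optimal description.

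If x is invalid, some clean challenger has negative score, while no copy does. Every optimal description is then a challenger, and it is clean by the replacement argument. ∎

**(23) Theorem** A set of nonempty strings is the surface language of a weighted grammar if and only if it is a Petri net language.

**Proof**

One direction is (21). For the other, suppose that the language contains a string z of length at least 3, and apply (9) and (22) with fallback string z. The remaining languages are finite, and the grammars given for them in (16) need only one constraint. ∎

### 3.3 Computational Complexity

**(24) Corollary** Comprehension is decidable for weighted grammars. When the grammar is part of the problem instance, the decision problem is Ackermann-complete. In particular, it has no primitive recursive algorithm.

**Proof**

Restrict the automaton of (21), through its finite control, to runs that print y. Then apply (8b). If the answer is positive, a witness can be found by enumeration.

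For hardness, take any test-free automaton. Replace its prints by skips, and make it print a single symbol a at the start. Put the result in normal form, and apply (22) with z = aaa. This takes polynomial time. The string a belongs to the surface language exactly when the original automaton has an accepting run. ∎

The surface language of the grammar in (17) therefore cannot be generated by any weighted grammar, even one with different segments, positions and constraints.

## Chapter 4. Comprehension: Plain Underparsing

The constructions above make the cost of an unparsed segment depend on the preceding position. The constraint PARSE of the Basic CV Syllable Theory does not do this. Without such dependence, long stretches of unparsed material are never needed.

### 4.1 Regular Position Structures

**(25) Lemma** Suppose that underparsing is plain, and that Λ is accepted by a finite automaton with ℓ states. If y ∈ L(G,Λ), then y is the surface form of an optimal description of some x ∈ Λ with |x| < (|y| + 1)(ℓ + 1).

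**Proof**

Choose a shortest x ∈ Λ having an optimal description π with surface form y. There are exactly |y| positions in π. They divide its unparsed segments into at most |y| + 1 blocks.

Suppose that a block has more than ℓ segments. An accepting path for x repeats a state while reading the first ℓ of them. Remove the segments between the two visits. This leaves a shorter input x′ ∈ Λ, with a description π′ whose surface form is y.

Any description of x′ extends to one of x by inserting the removed segments as unparsed units. The other units keep their marks. Because underparsing is plain, the inserted units add the same mark vector in every case. A description better than π′ would thus extend to one better than π. So π′ is optimal, contrary to the choice of x.

Hence |x| ≤ |y| + (|y| + 1)ℓ. ∎

**(26) Theorem** For each fixed grammar with regular position structures and plain underparsing, comprehension takes time polynomial in |y| and the size of the automaton for Λ.

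**Proof**

Put n = (|y| + 1)(ℓ + 1), and let k be the number of strata. Consider a partial description of a string u, with |u| ≤ n, whose surface form is a prefix of y. Summarize it by:

- the length of u;
- the length of the surface prefix;
- a lexicon state reachable on u;
- its last type and its mark vector;
- the entire column V_u.

For each possible next unit, the resulting summaries can be computed from the present summary alone.

The partial description has at most n + |y| units. Each entry of V_u is attained without overparsing cycles, and hence with at most (n + 1)|Q| units. Every mark total in a summary is therefore O(n). A summary contains k(|Q| + 1) such totals, so there are polynomially many summaries.

Search the graph of summaries, starting from the empty partial description. Accept a summary if all of y has been produced, the lexicon state is accepting, the last type is final, and the mark vector equals the least V_u(q) over final q. A path to such a summary gives the required input and description. By (25), such a path exists whenever y ∈ L(G,Λ). ∎

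The degree of the polynomial depends on the grammar. The grammar need not be equivalent to a finite-state transducer.

### 4.2 Context-Free Position Structures

Now let the position structures be the trees of a context-free grammar in Chomsky Normal Form. A description consists of such a tree and a string of units whose positions are its leaves. Constraints assess marks to three kinds of object: a non-terminal with its children, a leaf with its parent and content, and an unparsed segment without regard to context.

Tesar (1995, (59), §3.4.3) computes optimal descriptions for such grammars in cubic time, provided that they ban overparsing cycles in the sense of his (50)–(51). That proviso is assumed here.

**(27) Theorem** For each fixed grammar of this kind, the comprehension decision problem is in NP. For one such grammar it is NP-complete, with Λ = Σ⁺.

**Proof**

The proof of (25) applies unchanged. Guess a short input in Λ and a description with surface form y. Its tree has |y| leaves, and so has linear size. Compare its marks with the optimum computed by Tesar's algorithm. This proves membership in NP.

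For hardness, use the segments +, −, 0, b, # and !. A *cell* is one of the signs +, −, 0, either alone (a *false* cell) or followed by b (a *true* cell). The *satisfying* cells are +b and the bare sign −. A *row* is a nonempty string of cells. Let X consist of the nonempty strings with at least one of these properties:

(i) the string is not a concatenation of cells and #'s;

(ii) it contains #R#, where the row R has no satisfying cell;

(iii) it contains #R#R′# for rows R and R′ such that, for some j, the jth cell from the end of R and the jth cell from the start of R′ differ in truth value.

The first two properties are regular, and the third can be checked with a stack. So X is context-free.

Give each segment a position type of the same name, which only that segment may fill and which is pronounced as that segment. Add one more type β, tied to b in the same way. The strings of positions are those in

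{#, +β, −β, 0β}⁺ ∪ !X.

Call these the first and second kinds of structure. Rank three constraints in this order:

1. one mark for each unparsed segment, and for each unfilled position other than β and !;
2. one mark for each position β;
3. one mark for each unfilled position.

Removing an overparsing cycle removes at least one unfilled leaf and adds no marks, so cycles are banned. Every input has a description that satisfies constraint 1. It is of the first kind if (i) fails, and of the second kind otherwise.

Take a formula in conjunctive normal form with m ≥ 1 clauses, in which no clause contains a variable with both signs. For clause j, form a row R_j of true cells, one per variable. The sign of each cell records whether the variable occurs positively, negatively, or not at all. List the variables in increasing order for odd j, and in decreasing order for even j. Put

y = #R₁#R₂#…#R_m#.

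An optimal description with surface form y is of the first kind and satisfies constraint 1. Its input x is therefore obtained from y by erasing some b's.

For any such x, the descriptions of the first kind that satisfy constraint 1 all have the same units. They have surface form y, and they violate constraint 2. They are optimal exactly when no description of the second kind satisfies constraint 1, that is, when x ∉ X.

Finally, x ∉ X says that all rows carry the same truth assignment and that this assignment satisfies every clause. Thus y is in the surface language exactly when the formula is satisfiable. ∎

## Chapter 5. Consequences for Linguistic Theory

### 5.1 Typology

Constructing a factorial typology requires knowing when two hierarchies define the same language. Call two grammars with the same GEN *equivalent* if they give every input the same optimal descriptions. In this chapter, position structures are again regular.

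**(28) Theorem** Equivalence is undecidable for two rankings of a given set of three local constraints. It is decidable for two weighted grammars.

**Proof**

Add to G(M,z) a constraint NOCOPY, which marks every w position. Compare the rankings

BAN ≫ COUNT ≫ NOCOPY and BAN ≫ NOCOPY ≫ COUNT.

The second always selects the clean challengers of least excess. By the proof of (14), the first does the same on invalid inputs, but selects the clean copy on valid ones. The rankings are therefore equivalent exactly when M has no accepting run. This is undecidable by (8a), since any automaton can be made to print a symbol at the start before it is put in normal form.

Now take weighted grammars with total constraints C and C′. They are inequivalent exactly when, possibly after exchanging C and C′, some input has descriptions π and π′ such that π is optimal for C and C′(π′) < C′(π).

Modify the automaton of (21) for C, with Λ = Σ⁺, dropping the requirement that something be printed. Let it guess π′ alongside π, using the same segments and interleaving their unfilled units freely. Two further counters accumulate C′(π) and C′(π′) + 1. The closing phase checks that the first is at least the second, just as it does for m_q⁺ and m_q⁻. The automaton remains test-free, so (8b) decides whether such descriptions exist. ∎

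With three constraints, Constraint Demotion needs at most three informative pairs (Tesar 1995, (101)). Nevertheless, the length of the shortest input that distinguishes two inequivalent rankings has no computable bound in terms of the size of the system. Such a bound would decide equivalence.

### 5.2 Finite-State Implementation

**(29) Theorem** It is undecidable whether a ranked grammar with two local constraints pairs inputs with surface forms by a rational relation.

**Proof**

Given a counter automaton, construct M to simulate it silently and, if it accepts, to print any string aⁿbⁿ with n ≥ 1. Apply (9) and (14).

If the original automaton has no accepting run, the relation is Σ⁺ × {z}, which is rational. Otherwise its range is {aⁿbⁿ : n ≥ 1} ∪ {z}. This set is not regular, so the relation is not rational. ∎

### 5.3 Other Work on Comprehension and Generative Capacity

Frank and Satta (1998) showed that finite-state constraints with unbounded violation counts can define mappings that are not rational, and they gave a sufficient condition for rationality. By (29), no decidable condition is both necessary and sufficient. Lamont (2021) obtained non-context-free languages with constraints on subsequences, which are not local. Lamont has also argued that enriching GEN with lexical insertion makes the theory uncomputable; GEN here has no such operation. Hao (2024) proved that production is PSPACE-complete when the finite-state grammar is part of the problem instance. Theorem (16) determines the exact class of surface languages, within a framework where production takes linear time.

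Comprehension was studied by Fosler (1996), Eisner (2002) and Riggle (2004). Eisner showed that it need not yield a regular set, and treated variants of the theory that can be compiled into transducers. Corollary (17) rules out a general algorithm of any kind, while (24) and (26) give algorithms that need no compilation. The robust interpretive parsing of Tesar and Smolensky (2000) solves a different problem. It finds the best description of an overt form without requiring that description to be optimal for its own input.

The device of letting rival paths check a computation comes from the theory of min-plus automata. Krob (1994) proved that their equivalence is undecidable. Proofs by counter machines are due to Colcombet and to Almagor, Boker and Kupferman (2011); see also Daviaud, Guillon and Merlet (2016) and Almagor, Cadilhac, Mazowiecki and Pérez (2018). Chapter 2 adapts that idea. Those automata can forbid a move outright, whereas GEN here always permits underparsing and overparsing, and Chapter 3 shows that the difference matters. The construction must also control the pronunciation of every winning rival. The floors of (19) are the familiar feasible potentials for shortest paths.

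Peters and Ritchie (1973) proved that transformational grammars generate all recursively enumerable languages, and traced this power to deletion. Theorems (16) and (26) are counterparts for Optimality Theory.

Finally, for a fixed set of constraints, weighting typically yields more patterns than ranking (Bane and Riggle 2010). There is no conflict with the present results. The usual imitation of a ranking by widely spaced weights requires a bound on violation counts, and no such bound holds over all inputs.

## Chapter 6. Conclusions

### 6.1 What Has Been Accomplished

Regular position structures and local constraints guarantee linear-time production, but they do not restrict the surface language beyond recursive enumerability. Replacing ranks by rational weights reduces the class to exactly the Petri net languages. It also makes both comprehension and equivalence decidable. Within this framework, the generative power added by strict domination is exactly that of testing counters for zero.

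Plain underparsing is a simple further condition under which comprehension becomes polynomial for each fixed grammar with regular position structures.

### 6.2 The Next Steps

Plain underparsing is sufficient for tractability, but many analyses protect segments only in particular contexts. It remains to determine which linguistically motivated families of such constraints preserve tractability. It is also open whether the exponent in (26) must grow with the grammar, and whether (24) extends to context-free structures in which the cost of underparsing depends on context.
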